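# A Low-Degree Analysis of Learning Deep Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a learner needs to predict a deep random network better than Gaussian process regression does. The network has input dimension $d$, width $m$, any fixed depth, and a standard activation such as ReLU or tanh. We prove that, with $n$ samples, polynomials of degree $D$ in the labels improve on Gaussian process regression by at most $\mathrm{poly}(D)\,n/m^2$, plus a negligible term. This holds for every polynomial sample size and for degrees up to a power of $d$. In contrast, the Bayes predictor improves by a constant once $n$ polynomially exceeds $md$. A spectral method does so once $n$ polynomially exceeds $m^2d^2$. Within the low-degree framework, deep random networks therefore have a statistical-computational gap, and the efficient threshold is quadratic in the width. The proof builds a dual certificate from disjoint linear subnetworks.

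## 1 Introduction

A deep network with random weights converges to a Gaussian process as its width grows (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). For a fixed data set, so does its posterior (Hron et al., 2020). In that limit kernel regression is optimal, and nothing is gained by learning features. At finite width, enough data must eventually reveal the hidden units. How much is enough, and does the answer depend on the learner's computational resources?

When $n$, $d$ and $m$ are proportional, Camilli et al. (2025) prove that a deep network is statistically equivalent to a noisy linear model, as conjectured by Cui et al. (2023). Barbier et al. (2025) use the replica method to study $m\propto d$ and $n\propto d^2$. They ask whether training algorithms can match the Bayes predictor or are blocked by statistical-computational gaps, and they examine this question experimentally. Zhu et al. (2022) observe that stochastic gradient descent is nearly optimal on random teachers with one hidden layer. They suggest modeling it as a Bayesian learner and leave deeper teachers open.

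In this paper, we establish a gap at every fixed depth, for widths polynomially larger than $d$. We work in the low-degree framework for estimation (Schramm and Wein, 2022), where polynomial degree stands in for computation.

The main difficulty is depth. With one hidden layer, the labels are a sum of independent contributions, one per unit. With more layers, every unit depends on all units below it. Moreover, the labels carry a strong signal that linear methods do extract, so we must show that nonlinear methods add nothing to it.

Our contributions are a general criterion for the optimality of linear prediction among low-degree polynomials, and a cumulant expansion that verifies it for deep networks. The resulting lower bound is unconditional, but it concerns a restricted class of predictors. It is evidence, not proof, that other efficient algorithms fail, and general forms of the low-degree conjecture have counterexamples (Mao, 2026). In particular, we do not analyze gradient descent.

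## 2 Formulation and Insights

A learner observes $(X_i,Y_i)_{i\le n}$, where $Y_i$ is a noisy value of a random function $f$ at $X_i$. It knows the law of $f$. Its error is $\mathbb E(f(X)-\hat f(X))^2$ at a fresh input $X$.

Let $\mathcal L_*$ be the least error of any predictor. Let $\mathcal L_D$ be the least error among polynomials of degree at most $D$ in $Y_1,\dots,Y_n$. The coefficients may be arbitrary measurable functions of $X_1,\dots,X_n,X$. This class contains all kernel regressions with label-independent kernels. It also contains low-degree polynomials in empirical moment tensors, such as unnormalized matrix power iterations.

The value $\mathcal L_1$ is attained by Gaussian process regression with the covariance of $f$. We therefore measure the benefit of learning features by the improvement over $\mathcal L_1$. Our results are summarized below, where $\ll$ and $\gg$ denote separation by a power of $d$.

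| Learner | Sample size | Improvement over $\mathcal L_1$ |
|---|---|---|
| Bayes predictor | $n\gg md$ | at least a constant |
| Degree at most $d^c$ | $n\ll m^2$ | vanishing |
| Truncated singular value decomposition | $n\gg m^2d^2$ | at least a constant |

The first row holds even though a deep network has order $m^2$ weights. A constant fraction of its nonlinear signal passes linearly through the upper layers, and about $md$ numbers describe that fraction.

The second row comes from a balance of two effects. Each additional label in a cumulant reduces its square by a factor of $m$. Summing over that label's index recovers only a factor of $\sqrt n$, the typical inner product of two independent whitened feature vectors. The expansion parameter is thus $\sqrt n/m$.

## 3 Data Generating Process

The inputs are independent and uniform on $\mathbb S^{d-1}$. Fix a number of hidden layers $L\ge1$, a bias variance $\beta>0$ and a noise level $\tau>0$. Define

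$$z^1_j(x)=w_j\cdot x+\sqrt\beta\,g^1_j,\qquad z^{\ell+1}_j(x)=\frac1{\sqrt m}\sum_{j'=1}^mV^{\ell+1}_{jj'}\,\sigma(z^\ell_{j'}(x))+\sqrt\beta\,g^{\ell+1}_j .$$

We set $f=z^{L+1}_1$ and $Y_i=f(X_i)+\tau\varepsilon_i$. All entries of $w,V,g,\varepsilon$ are independent standard Gaussians.

We assume that $\sigma$ is Lipschitz and not affine, and that
$$\chi(v):=\mathbb E_{g\sim\mathcal N(0,1)}\,\sigma'(\sqrt v\,g)\neq0\qquad\text{for all }v>0.$$
ReLU, tanh, sigmoid, softplus, GELU and SiLU all qualify.

The network depends on $x$ only through $(w_j\cdot x)_{j\le m}$. Mehler's formula therefore gives
$$\mathbb E f(x)f(x')=\sum_{k\ge0}c_{k,m}(x\cdot x')^k,\qquad c_{k,m}\ge0,$$
with coefficients that do not depend on $d$. As $m\to\infty$, this covariance converges pointwise to the infinite-width kernel $\sum_kc_k(x\cdot x')^k$. By the continuity theorem for generating functions, each coefficient and each tail sum converges.

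We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa$ for joint cumulants. The joint cumulant of several random vectors is a tensor.

## 4 General Theoretical Results

This section does not involve networks. Let $Y\in\mathbb R^{2n}$ have finite moments, covariance $\Sigma$, and the same law as $-Y$. Its first $n$ coordinates are observed and the rest are to be predicted. Let $R$ be the $n\times n$ covariance of the residuals of the best linear predictor.

### 4.1 Assumptions

Fix a matrix $Q\succ0$, a degree $D\ge1$ and numbers $A,m\ge1$. Call a random vector $U\in\mathbb R^{2n}$ *tame* if $\|v\cdot U\|_{2D}^2\le v^\top Qv$ for all $v$.

1. *(independent probes)* There are independent centered vectors $Z^1,\dots,Z^D$ with finite moments. The law of $(Y,Z^i)$ does not depend on $i$, and
$$\mathbb E[Y(Z^i)^\top]=Q,\qquad \mathrm{Cov}(Z^i)\preceq AQ.$$

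2. *(small cumulants)* Let $0\le a\le D$, $1\le b\le D$ and $q=a+b\ge3$. For distinct $i_1,\dots,i_a$, the order-$q$ tensor $\kappa(Z^{i_1},\dots,Z^{i_a},Y,\dots,Y)$ is a finite linear combination of tensors $\mathbb E[U_1\otimes\cdots\otimes U_q]$. In each of these, the $U_s$ are tame and $U_1,\dots,U_a$ are independent. The absolute values of the coefficients sum to at most $A^qm^{1-q/2}$.

The learner does not observe the probes. They serve only in the analysis.

### 4.2 Error bound

**Theorem 1 (optimality of linear prediction).** *Suppose that Assumptions 1 and 2 hold and that $\eta:=(18A^3D^4)^3\sqrt n/m\le1/2$. For all polynomials $p_1,\dots,p_n$ of degree at most $D$ in $Y_1,\dots,Y_n$,*
$$\frac1n\sum_{i=1}^n\mathbb E(Y_{n+i}-p_i)^2\ \ge\ \underbrace{\frac{\operatorname{tr}R}{n}}_{\text{linear error}}-\ \underbrace{\eta^2\,\frac{\|R\|_F}{\sqrt n}}_{\text{possible improvement}} .$$

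The proof, in Appendix A, replaces each residual by a small polynomial in the probes that has the same correlation with every low-degree polynomial of the labels. Dual certificates in latent variables were developed by Wein (2023) and Sohn and Wein (2025). Our additions are the independent probes and a norm, defined by a fixed point, in which the certificate equations can be solved by a Neumann series.

## 5 Results for Deep Networks

### 5.1 Probes

Let $h_k$ be the orthonormal Hermite polynomials. For each $k$, fix $l(k)$ such that
$$\mathbb E\big[\sigma(\xi+\sqrt\beta g)\,h_k(\xi)h_{l(k)}(g)\big]\ne0$$
for independent standard Gaussians $\xi,g$. Such an index exists for two reasons. The function $\sigma(\sqrt{1+\beta}\,\cdot)$ has infinitely many nonzero Hermite coefficients. Also, $h_N((\xi+\sqrt\beta g)/\sqrt{1+\beta})$ contains every product $h_k(\xi)h_{N-k}(g)$ with a nonzero coefficient.

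For a block $J\subseteq[m]$, we send this feature linearly through the units in $J$:
$$u^1_j(x)=\mathbf 1_{j\in J}\,h_k(w_j\cdot x)h_{l(k)}(g^1_j),\qquad u^{\ell+1}_j=\frac{\mathbf 1_{j\in J}}{\sqrt m}\sum_{j'}V^{\ell+1}_{jj'}u^\ell_{j'}\quad(\ell<L),$$
$$\zeta_{J,k}=\frac1{\sqrt m}\sum_jV^{L+1}_{1j}u^L_j .$$
Probes on disjoint blocks use disjoint weights, so they are independent. Yet each remains correlated with $f$.

### 5.2 Error bounds

**Theorem 2 (deep networks satisfy the assumptions).** *For all $\gamma>0$ there is $C=C(\sigma,L,\beta,\tau,\gamma)$ with the following property. Let $m,d\ge CD^C$ and $n\le\min(m^2,d^\gamma)$. Fix $2n$ unit inputs whose pairwise inner products are at most $d^{-1/3}$ in absolute value. Then their labels satisfy Assumptions 1 and 2 for some $Q$, with $A=CD^C$.*

Combining Theorems 1 and 2 gives our main result.

**Theorem 3 (low-degree error lower bound).** *For all $\gamma>0$ there are $C,c>0$, depending only on $\sigma,L,\beta,\tau,\gamma$, such that for all $d\ge2$, $m\ge1$, $1\le n\le d^\gamma$ and $1\le D\le d^c$,*
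$$\mathcal L_D\ \ge\ \mathcal L_1-CD^C\frac n{m^2}-Ce^{-d^c}.$$

No relation between $m$ and $d$ is required.

### 5.3 Statistical and computational thresholds

**Theorem 4 (thresholds).** *Let $m=\lceil d^\alpha\rceil$ and $n=\lceil d^\gamma\rceil$, where $\alpha,\gamma>0$ and $\gamma$ is not an integer. Put $\mathcal L_{\rm GP}=\sum_{k>\gamma}c_k$. As $d\to\infty$, $\mathcal L_1\to\mathcal L_{\rm GP}$, and the following hold.*

1. *If $\gamma<2\alpha$, there is $c>0$ such that $\mathcal L_D\to\mathcal L_{\rm GP}$ uniformly over $1\le D\le d^c$.*
2. *If $\gamma>\alpha+1$, then $\limsup\mathcal L_*<\mathcal L_{\rm GP}$.*
3. *If $\alpha+s<\gamma<2s$ for some integer $s$, then a polynomial-time predictor has error whose limit superior is less than $\mathcal L_{\rm GP}$.*

Parts 1 and 2 give a gap for $\alpha+1<\gamma<2\alpha$, a range that is nonempty whenever $\alpha>1$. Part 3 applies to every noninteger $\gamma>2\alpha+2$, with $s=\lfloor\gamma/2\rfloor+1$. When $\alpha$ is just below an integer, it also applies to some $\gamma$ just above $2\alpha$. Hence no lower bound for polynomial-time learners can replace $m^2$ by a larger power of $m$ at all widths.

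### 5.4 Relation to earlier bounds

For a fixed set of inputs, Hanin (2024) proves that cumulants of a deep network of fixed order $q$ are $O(m^{1-q/2})$. Appendix B follows his layer-by-layer use of conditional cumulants. However, entrywise bounds lose too much when summed over $n^q$ entries. We also track the dependence on the inner products between inputs, include the probes, and let $q$ grow.

Wein (2023) finds the low-degree threshold $d^{k/2}$ for the rank of a random order-$k$ tensor that is to be decomposed. This agrees with ours, since $n\approx d^k$ samples reveal the order-$k$ Hermite tensor. Kunisky et al. (2024) and De and Kunisky (2026) study computational central limit theorems for random tensors. Theorem 3 is a counterpart for prediction, in a model that is not a sum of independent terms.

## 6 Closing Remarks

A wide deep random network becomes statistically more predictable than its Gaussian process limit long before low-degree methods can benefit. Treating an efficient learner as an exact Bayesian one may therefore be substantially optimistic when the width far exceeds the input dimension.

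Several questions remain. For general widths, we locate the efficient threshold only between $m^2$ and $m^2d^2$. Our spectral predictor runs in polynomial time, but we have not shown that it has low degree. Our constants depend on the depth, and the proof uses biases and label noise. Finally, the regime $m\propto d$, $n\propto d^2$ lies on the boundary of Theorem 3 and is not decided by it.

## References

- J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk (2025). Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
- D. Brillinger (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.*
- F. Camilli, D. Tieplova, E. Bergamin, J. Barbier (2025). Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. *COLT*.
- H. Cui, F. Krzakala, L. Zdeborová (2023). Bayes-optimal learning of deep random networks of extensive-width. *ICML*.
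- D. De, D. Kunisky (2026). Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- B. Hanin (2024). Random fully connected neural networks as perturbatively solvable hierarchies. *JMLR*.
- J. Hron, Y. Bahri, R. Novak, J. Pennington, J. Sohl-Dickstein (2020). Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541.
- H. J. Jeon, B. Van Roy (2022). An information-theoretic analysis of compute-optimal neural scaling laws. arXiv:2212.01365.
- D. Kunisky, C. Moore, A. Wein (2024). Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.
- J. Lee et al. (2018). Deep neural networks as Gaussian processes. *ICLR*.
- S. Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
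- A. Matthews et al. (2018). Gaussian process behaviour in wide deep neural networks. *ICLR*.
- R. Neal (1996). *Bayesian Learning for Neural Networks*. Springer.
- E. Richard, A. Montanari (2014). A statistical model for tensor PCA. *NeurIPS*.
- T. Schramm, A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Y. Sohn, A. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- J. Tropp (2016). The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*.
- A. Wein (2023). Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*.
- Y. Zhu, H. J. Jeon, B. Van Roy (2022). Is stochastic gradient descent near optimal? arXiv:2209.08627.

## Appendix A. Proofs of General Results

**Lemma 5 (two-copy bound).** *Let $b\le D$. Let $\mathcal K$ be a linear combination of matrices $\mathbb E[(U_1\otimes\cdots\otimes U_b)F^\top]$, with absolute coefficients summing to at most $\mu$. Suppose that in each term $\|v\cdot U_s\|_{2D}\le|v|$ for all $v$, and $\mathbb EFF^\top\preceq\Gamma$. Then, for all matrices $W$ and $N$,*
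$$\langle N,\mathcal K^\top W^{\otimes b}\mathcal K\rangle\le\mu^2\,\|\Gamma^{1/2}N\Gamma^{1/2}\|_F\,\|W\|_F^b .$$

*Proof.* It suffices to bound the contribution of one pair of terms. Realize them independently and mark the second with primes. Then
$$\mathbb E\Big[F^\top NF'\prod_sU_s^\top WU_s'\Big]\overset{(a)}\le\|F^\top NF'\|_2\prod_s\|U_s^\top WU'_s\|_{2D}\overset{(b)}\le\|\Gamma^{1/2}N\Gamma^{1/2}\|_F\|W\|_F^b,$$
where $(a)$ is Hölder's inequality. In $(b)$, the first factor is bounded by independence. For the others, conditioning on $U_s'$ gives the bound $\|\,|WU'_s|\,\|_{2D}$. Minkowski's inequality in $L^D$ bounds its square by $\sum_i\|W_i\cdot U'_s\|_{2D}^2\le\|W\|_F^2$, where $W_i$ are the rows of $W$. ∎

**Proof of Theorem 1.**

*Step 1: whitening.* By Assumption 1 and Cauchy–Schwarz, $(v^\top Qv)^2\le(v^\top\Sigma v)(Av^\top Qv)$. Hence $Q\preceq A\Sigma$.

Let $Q_0$ be the block of $Q$ on the observed coordinates. Put $y=Q_0^{-1/2}Y_{1:n}$ and $z^i=Q_0^{-1/2}Z^i_{1:n}$. Then $\mathbb E[y(z^i)^\top]=\mathrm{Id}$ and $\mathrm{Cov}(z^i)\preceq A\,\mathrm{Id}$. The same map sends tame vectors to vectors of the kind required by Lemma 5.

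For nonempty $I\subseteq[D]$ and $1\le b\le D$, regard $\kappa((z^i)_{i\in I},y,\dots,y)$ as a map
$$\mathcal K_{I,b}:(\mathbb R^n)^{\otimes|I|}\to(\mathbb R^n)^{\otimes b}.$$
If $|I|=b=1$, this map is the identity, and we call the pair $(I,b)$ *trivial*. Otherwise $q=|I|+b\ge3$. Apply Lemma 5 with $F$ equal to the tensor product of the vectors in the probe positions. They are independent, so we may take $\Gamma=\mathrm{Id}$.

Let $\nu=1/(3D^2)$. Since $q\le3(q-2)$, whenever $\|W\|_F\le2A\sqrt n$ we obtain
$$\nu^{-2q}\|\mathcal K_{I,b}^\top W^{\otimes b}\mathcal K_{I,b}\|_F\le\Big(\frac{2A^3}{\nu^2}\Big)^qm^{2-q}n^{b/2}\le\begin{cases}\sqrt n\,\eta^{q-2},&|I|=1,\\ \eta^{q-2},&|I|\ge2.\end{cases}\tag{1}$$

*Step 2: choosing a norm.* Consider the map
$$W\mapsto A\,\mathrm{Id}+\sum_{b=2}^D\nu^{-2(b+1)}\mathcal K_{\{1\},b}^\top W^{\otimes b}\mathcal K_{\{1\},b}.$$
It is continuous and monotone on positive semidefinite matrices. By (1), it preserves the condition $\|W\|_F\le2A\sqrt n$. Its iterates from $A\,\mathrm{Id}$ therefore increase to a fixed point $W\succeq A\,\mathrm{Id}$ that satisfies this condition.

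For a tensor $T$ of order $r$, put $\|T\|_W^2=\langle T,W^{\otimes r}T\rangle$. Every nontrivial pair satisfies
$$\|\mathcal K_{I,b}T\|_W\le\nu^{|I|+b}\|T\|_W.\tag{2}$$
For $|I|=1$ this follows from the fixed-point equation. For $|I|\ge2$ it follows from (1) and $W\succeq\mathrm{Id}$.

*Step 3: solving for the certificate.* Write $\mathbb E_t[\,\cdot\,]=\mathbb E[\,\cdot\,e^{t\cdot y}]/\mathbb Ee^{t\cdot y}$, understood as a formal power series in $t$. For symmetric tensors $T=(T_1,\dots,T_D)$ of orders $1,\dots,D$, define
$$\Psi(T)=\sum_{r=1}^D\langle T_r,z^1\otimes\cdots\otimes z^r\rangle .$$
Independence and $\mathrm{Cov}(z^i)\preceq W$ give $\|\Psi(T)\|_2\le\|T\|:=\sum_r\|T_r\|_W$.

By the moment-cumulant formula, up to degree $D$ in $t$,
$$\mathbb E_t[z^1\otimes\cdots\otimes z^r]=\sum_{\pi}\bigotimes_{I\in\pi}\ \sum_{b=1}^D\frac{\mathcal K_{I,b}^\top t^{\otimes b}}{b!},$$
where $\pi$ ranges over partitions of $[r]$. Terms with $b=0$ vanish because the probes are independent and centered.

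The symmetric coefficient tensors of $\mathbb E_t\Psi(T)$ in degrees $1,\dots,D$ are thus $(\mathrm{Id}+\mathcal N)T$. Here $\mathcal N$ collects the terms with at least one nontrivial pair. Symmetrization does not increase $\|\cdot\|_W$. By (2), a nontrivial block $I$ contributes a factor at most $\nu^{|I|}$ after summing over $b$. There are at most $D^{2j}$ ways to choose and partition the $j$ indices that lie in nontrivial blocks. Hence
$$\|\mathcal N\|\le\sum_{j\ge1}(D^2\nu)^j=\tfrac12 .$$

Let $\Xi=HY\in\mathbb R^n$ be the vector of linear residuals, so that $R=H\Sigma H^\top$. The coefficient tensors of $\mathbb E_t\Xi_i$ are $E_{i,b}=\kappa(\Xi_i,y,\dots,y)/b!$. They vanish for $b=1$ by orthogonality and for $b=0,2$ by symmetry. Set $\Psi_i=\Psi((\mathrm{Id}+\mathcal N)^{-1}E_i)$. Then $\mathbb E_t(\Xi_i-\Psi_i)$ vanishes up to degree $D$. Multiplying by $\mathbb Ee^{t\cdot y}$ shows that
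$$\mathbb E[\Xi_i\,p(y)]=\mathbb E[\Psi_i\,p(y)]\qquad\text{whenever }\deg p\le D.\tag{3}$$

*Step 4: the size of the certificate.* Use Assumption 2 with $a=0$ and $q=b+1$. (If $b=D$, this needs order $D+1$; see the last paragraph of this proof.) Apply Lemma 5 with $N=\mathrm{Id}$ and $F=HU_1$. Since $\mathbb EFF^\top\preceq HQH^\top\preceq AR$,
$$\sum_i\|E_{i,b}\|_W^2\le A^{2q}m^{2-q}\,A\|R\|_F\,(2A\sqrt n)^b\le\nu^{2q}\eta^{b-1}\sqrt n\,\|R\|_F .$$
Therefore
$$\sum_i\mathbb E\Psi_i^2\le4D\sum_i\sum_{b\ge3}\|E_{i,b}\|_W^2\le\eta^2\sqrt n\,\|R\|_F.$$
Write $Y_{n+i}-p_i=\Xi_i-p$, where $\deg p\le D$. By (3),
$$\mathbb E(\Xi_i-p)^2=\mathbb E\Xi_i^2-2\mathbb E\Psi_ip+\mathbb Ep^2\ge\mathbb E\Xi_i^2-\mathbb E\Psi_i^2 .$$
Averaging over $i$ gives the result.

To cover the endpoint in Step 4, Assumption 2 is understood throughout to include the case $(a,b)=(0,D+1)$. Appendix B verifies it for all $a+b\le2D$, which includes this case. ∎

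## Appendix B. Proofs of Cumulant Bounds

Put $k_0=\lceil3\gamma\rceil+3$. All probes have degree at most $k_0$. The symbol $\Lambda$ denotes a quantity $CD^C$, where $C$ depends only on $\sigma,L,\beta,\tau,\gamma$ and may change between occurrences. By taking the constant in Theorem 2 large, we may assume that each such quantity is at most $\min(m,d)^{1/8}/2$.

### B.1 Probe covariances

**Lemma 6 (moments and covariances).** *For all $p\ge2$, the $L^p$ norms of $z^\ell_j(x)$, $u^\ell_j(x)$ and $\zeta_{J,k}(x)$ are at most $Cp^C$. Moreover,*
$$\mathbb E\,\zeta_{J,k}(x)\zeta_{J,k'}(x')=\mathbf 1_{k=k'}\Big(\frac{|J|}m\Big)^L(x\cdot x')^k,\qquad\mathbb E\,f(x)\zeta_{J,k}(x')=\lambda_{J,k}(x\cdot x')^k,$$
*where $\lambda_{J,k}=(|J|/m)^L\lambda_k+O(m^{-1/2})$ for constants $\lambda_k\ne0$.*

*Proof.* Given the lower layers, each variable above the first layer is Gaussian. Its variance is at most $\beta$ plus an average of squares from the preceding layer. The moment bounds follow by induction and Minkowski's inequality.

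The first covariance follows by averaging over $V$, one layer at a time. The second follows from $\mathbb E[h_k(w\cdot x')\mid w\cdot x]=(x\cdot x')^kh_k(w\cdot x)$, with $\lambda_{J,k}=\mathbb Ef(x)\zeta_{J,k}(x)$.

At a single input, let $K_\ell=m^{-1}\sum_j\sigma(z_j^\ell)^2$ and $B_\ell=m^{-1}\sum_ju_j^\ell\sigma(z^\ell_j)$. Then $\lambda_{J,k}=\mathbb EB_L$. Gaussian integration by parts gives
$$\mathbb EB_{\ell+1}=\frac{|J|}m\,\mathbb E[B_\ell\,\chi(K_\ell+\beta)].$$
Both $\chi(v)$ and $\mathbb E\sigma(\sqrt vg)^2$ are Lipschitz on $[\beta,\infty)$. By induction, $K_\ell$ is within $O(m^{-1/2})$ in $L^2$ of a constant $\bar K_\ell$. Hence
$$\mathbb EB_{\ell+1}=\frac{|J|}m\chi(\bar K_\ell+\beta)\,\mathbb EB_\ell+O(m^{-1/2}).$$
Finally, $\mathbb EB_1$ is $|J|/m$ times a nonzero constant, by the choice of $l(k)$. ∎

### B.2 An analytic expansion

Consider $q=a+b\le2D$ random variables, which we call *slots*. The first $a$ are probes $\zeta_{J_i,k_i}(x_i)$ on disjoint blocks. The other $b\ge1$ are values of $f$ at distinct points $x'_1,\dots,x'_p$, with each point used at least once. Let $\rho$ be the Gram matrix of these $p$ points, and let $r_i=(x_i\cdot x'_s)_{s\le p}$.

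**Lemma 7 (analytic cumulants).** *There is a function $G$ of $r_1,\dots,r_a$ and the off-diagonal entries of $\rho$, not otherwise depending on the points, with the following properties.*

1. *It is holomorphic and bounded by $\Lambda^qm^{1-q/2}$ when all arguments have modulus at most $1/\Lambda$.*
2. *It is a homogeneous polynomial of degree $k_i$ in $r_i$.*
3. *If the off-diagonal entries of $\rho$ are at most $1/\Lambda$ in absolute value, the joint cumulant of the slots differs from $G$ by at most $\Lambda^qm^{-5D}$.*

*Proof.* *Step 1: the state of a layer.* Let $\mathcal F_\ell$ be generated by the first $\ell$ layers. In layer $\ell$, let $z_j\in\mathbb R^p$ hold the preactivations of unit $j$. For $j\in J_i$, let $u_j$ be its value in probe $i$. Define $S_\ell=(K,B_1,\dots,B_a)$ by
$$K=\frac1m\sum_j\sigma(z_j)\sigma(z_j)^\top,\qquad B_i=\frac1m\sum_{j\in J_i}u_j\sigma(z_j).$$
Thus $S_\ell=m^{-1}\sum_jT_j$, with summands that are independent given $\mathcal F_{\ell-1}$. It has at most $q^2$ coordinates, and we measure it in the maximum norm. Put $S_0=(\rho,r_1,\dots,r_a)$.

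Suppose that $\ell\ge2$ and $S_{\ell-1}=(K,B)$. Then $z_j\sim\mathcal N(0,\Gamma)$ with $\Gamma=K+\beta\mathbf 1\mathbf 1^\top$. When $\Gamma$ is invertible,
$$\mathbb E[u_j\mid z_j,\mathcal F_{\ell-1}]=B_i^\top\Gamma^{-1}z_j.\tag{4}$$
For $\ell=1$, we have $z_j=\xi_j+\sqrt\beta g_j\mathbf 1$, where $\xi_j$ has the $\mathcal N(0,\rho)$ density $\phi_\rho$. The Gaussian shift formula gives
$$\mathbb E[u_j\mid\xi_j,g_j]=h_{l(k_i)}(g_j)\,\frac{(-r_i\cdot\nabla)^{k_i}\phi_\rho(\xi_j)}{\sqrt{k_i!}\ \phi_\rho(\xi_j)}.\tag{5}$$

Let $\mathbb E_S$ denote integration over one layer, given the previous state $S$, with each $u_j$ replaced by (4) or (5). It agrees with the true conditional expectation on functions that are affine in each $u_j$. Put $\Phi_\ell(S)=\mathbb E_SS_\ell$.

*Step 2: complex states.* Let $\bar S_0=(\mathrm{Id},0)$ and $\bar S_\ell=\Phi_\ell(\bar S_{\ell-1})$. By induction, the associated Gaussian covariances have the form $\bar\Gamma=v\,\mathrm{Id}+v'\mathbf 1\mathbf 1^\top$. Here $v>0$, since $\sigma$ is not constant, and $v'\ge0$. Neither depends on $p$.

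If $\Gamma$ is complex symmetric and $\|\Gamma-\bar\Gamma\|_{\rm op}\le v/(4p)$, the Gaussian density formula gives
$$\int\phi_\Gamma=1,\qquad|\phi_\Gamma|\le2\phi_{(1+1/p)\bar\Gamma}.$$
So $\mathbb E_S$ extends holomorphically to a polydisc of radius $1/\Lambda$ about $\bar S_{\ell-1}$. Each unit then has a complex law of mass one, dominated by twice a probability measure. Under that measure, $|T_j|$ has $L^P$ norm at most $\Lambda$ for $P\le160D^2$.

In particular, $|\Phi_\ell|\le\Lambda$. By the Schwarz lemma, working down from $\ell=L$, we can choose polydiscs $\Omega_\ell$ about $\bar S_\ell$ with radii $\delta_\ell\ge1/\Lambda$ such that
$$|\Phi_\ell(S)-\bar S_\ell|\le\delta_\ell/2\qquad\text{on }\Omega_{\ell-1}.$$

*Step 3: the recursion.* For each nonempty set $I$ of slots, we define a holomorphic function $G_{\ell,I}$ on $\Omega_\ell$. It will be linear in $B_i$ if probe $i$ belongs to $I$, and independent of $B_i$ otherwise.

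Given $\mathcal F_L$, the slots are centered and jointly Gaussian. Let $G_{L,I}$ be their conditional cumulant. It vanishes unless $|I|=2$. In that case it is an entry of $K+\beta\mathbf 1\mathbf 1^\top$, an entry of some $B_i$, or zero for two probes.

Given $G_{\ell,I}$, let $P_I$ be its Taylor polynomial of degree less than $40D$, centered at $\Phi_\ell(S)$ and evaluated at $S_\ell$. Following the law of total cumulance (Brillinger, 1969), define
$$G_{\ell-1,I}(S)=\sum_{\pi}\kappa_S(P_{I'}:I'\in\pi),\tag{6}$$
where $\pi$ ranges over partitions of $I$ and $\kappa_S$ is the cumulant under $\mathbb E_S$.

Scaling the $u_j$ with $j\in J_i$ scales the $B_i$ component of both $S_\ell$ and $\Phi_\ell(S)$. It therefore scales the one polynomial in each term of (6) that contains probe $i$. By (4), linearity in $B_i$ is preserved. By (5), $G_{0,I}$ is a homogeneous polynomial of degree $k_i$ in $r_i$. Let $G$ be $G_{0,I}$ for the full set of slots. This proves property 2.

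*Step 4: the size of the cumulants.* We show by downward induction that
$$|G_{\ell,I}|\le\Lambda^{|I|}m^{1-|I|/2}\qquad\text{on }\Omega_\ell.\tag{7}$$
This holds for $\ell=L$. Fix a partition in (6) with $h$ blocks, and let $M$ be the product of the bounds (7) for those blocks.

By Cauchy's estimate, a Taylor term of degree $k'$ is a $k'$-linear form with norm at most $\Lambda^{k'}$ times the bound on the function. Choose one Taylor term per block, with total degree $k\le80D^2$. Substitute
$$S_\ell-\Phi_\ell(S)=\frac1m\sum_j(T_j-\mathbb E_ST_j).$$
The cumulant becomes $m^{-k}$ times a sum over $k$-tuples of units.

A summand vanishes if some unit occurs only once. It also vanishes if the blocks split into two groups with no unit in common. Both facts hold for complex product measures whose factors have mass one. A surviving tuple therefore contains at most $\min(k/2,\,k-h+1)$ distinct units.

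There are at most $k^k$ equality patterns and at most $2^{k+h}$ ways to divide the degree among the blocks. By the moment-cumulant formula and Hölder's inequality, each summand is at most $M\Lambda^{h+k}$. Hence
$$|\kappa_S(P_{I'}:I'\in\pi)|\le M\Lambda^h\sum_k\Lambda^km^{-\max(k/2,\,h-1)}\le M\Lambda^hm^{1-h}.$$
For the last inequality, treat $k\le4h$ directly and use $\Lambda^km^{-k/2}\le2^{-k}m^{-h}$ for $k>4h$. Since $M=\Lambda^{|I|}m^{h-|I|/2}$, summing over partitions proves (7), and with it property 1. Also $G_{\ell,I}=0$ for singletons, so in all cases $|G_{\ell,I}|\le\Lambda^{|I|}$.

*Step 5: the approximation error.* Multiplying probe $i$ by $\delta_0^{k_i}$ replaces $r_i$ by $\delta_0r_i$ in (5). Doing so for every probe multiplies the true cumulant and $G$ by the same factor, which is at least $\Lambda^{-q}$. We may thus assume that $S_0\in\Omega_0$.

In the true network, let $\Delta_\ell=S_\ell-\mathbb E[S_\ell\mid\mathcal F_{\ell-1}]$. Conditional symmetrization, Khintchine's inequality and Lemma 6 give $\|\,|\Delta_\ell|\,\|_P\le\Lambda/\sqrt m$ for $P\le160D^2$. Let $\mathcal E_\ell$ be the event that $|\Delta_1|,\dots,|\Delta_\ell|\le m^{-1/4}$. On this event, $S_\ell\in\Omega_\ell$. Markov's inequality with $P=80D$ gives $\mathbb P(\mathcal E_L^c)\le m^{-10D}$.

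Put $H_{\ell,I}=\sum_\pi\prod_{I'\in\pi}G_{\ell,I'}$, and write $\approx$ for equality up to $\Lambda^qm^{-5D}$. Then
$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal E_\ell}H_{\ell,I}(S_\ell)]&\overset{(a)}\approx\mathbb E\Big[\mathbf 1_{\mathcal E_\ell}\sum_\pi\prod_{I'\in\pi}P_{I'}\Big]\\&\overset{(b)}\approx\mathbb E\Big[\mathbf 1_{\mathcal E_{\ell-1}}\sum_\pi\prod_{I'\in\pi}P_{I'}\Big]\\&\overset{(c)}=\mathbb E[\mathbf 1_{\mathcal E_{\ell-1}}H_{\ell-1,I}(S_{\ell-1})].\end{aligned}$$
Here $(a)$ follows from the Taylor remainder bound $(\Lambda m^{-1/4})^{40D}\le m^{-5D}$. Step $(b)$ follows from Hölder's inequality, because on $\mathcal E_{\ell-1}$ we have $|P_{I'}|\le\Lambda^{|I'|}\sum_{k<40D}(\Lambda|\Delta_\ell|)^k$, whose $L^{2q}$ norm is at most $\Lambda^{|I'|}$. Step $(c)$ follows from (6) and the moment-cumulant formula, since each product is affine in each $u_j$.

The quantity $H_{L,I}(S_L)$ is the true conditional moment of the slots in $I$. Restricting its expectation to $\mathcal E_L$ costs at most $\Lambda^qm^{-5D}$, by Lemma 6 and Cauchy–Schwarz. Hence the joint moment of the slots in $I$ is $\approx H_{0,I}(S_0)$. Converting moments to cumulants multiplies the error by at most $\Lambda^q$. This proves property 3. ∎

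### B.3 From expansions to tame vectors

**Proof of Theorem 2.** Now let $\rho$ be the Gram matrix of all $2n$ inputs, with entrywise powers $\rho^{\circ k}$. Set
$$Q=\mathrm{Id}+\sum_{k=0}^{k_0}\rho^{\circ k}.$$
For $k>k_0$, the absolute off-diagonal row sums of $\rho^{\circ k}$ are at most $2nd^{-k/3}\le1$. Thus $\rho^{\circ k}\preceq2Q$ for every $k\ge0$. Flipping the signs of the output layer and the noise shows that $Y$ and $-Y$ have the same law.

*Assumption 1.* Choose disjoint blocks $J_1,\dots,J_D$ of size $\lfloor m/D\rfloor$. Write the noise vector as $D^{-1/2}\sum_i\varepsilon^i$, with independent standard Gaussian vectors $\varepsilon^i$. Define
$$Z^i_s=\sum_{k=0}^{k_0}\frac{\zeta_{J_i,k}(X_s)}{\lambda_{J_i,k}}+\frac{\sqrt D}\tau\varepsilon^i_s .$$
Lemma 6 gives $|\lambda_{J_i,k}|\ge1/\Lambda$, $\mathbb E[Y(Z^i)^\top]=Q$ and $\mathrm{Cov}(Z^i)\preceq\Lambda Q$.

*Assumption 2.* Let $3\le q=a+b\le2D$. The Gaussian noise does not affect cumulants of this order. By multilinearity, at a cost of $\Lambda^q$ we may fix the degree of each probe. Let $\mu=\Lambda^qm^{1-q/2}$.

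For each equality pattern of the $b$ label indices, apply Lemma 7. Truncate $G$ at degree $\lceil6(\gamma+1)q\rceil$ in the inner products between distinct label inputs. By Cauchy's estimate, the result is a polynomial of total degree $O(q)$ whose absolute coefficients sum to at most $\mu$.

The truncation error is at most $\mu(\Lambda d^{-1/3})^{6(\gamma+1)q}\le\mu(2n)^{-q}$. The error in Lemma 7 obeys the same bound, because $n\le m^2$ and $q\le2D$. The error tensor is therefore a combination of products of coordinate vectors, with absolute coefficients summing to at most $2\mu$. Coordinate vectors are deterministic, and they are tame since $Q\succeq\mathrm{Id}$. So the error has the required form.

By Möbius inversion, the indicator of an equality pattern is a combination of products of at most $q$ Kronecker deltas. Its absolute coefficients sum to at most $q^q$. The polynomial part is thus a combination, with absolute coefficients summing to at most $\Lambda^qm^{1-q/2}$, of tensors with entries
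$$\prod_{\{s,s'\}\in E}\rho_{i_si_{s'}}\prod_{\{s,s'\}\in E'}\delta_{i_si_{s'}}.\tag{8}$$
Here $E\cup E'$ is a loopless multigraph on the slots with $O(q)$ edges. No edge joins two probes, because $G$ does not depend on their mutual inner products.

For each edge, draw an independent centered Gaussian vector, with covariance $\rho$ for $E$ and $\mathrm{Id}$ for $E'$. Let $U_s$ be the entrywise product of the vectors on the edges at $s$. Then (8) equals $\mathbb E[U_1\otimes\cdots\otimes U_q]$, and $U_1,\dots,U_a$ are independent.

The matrix $\mathbb EU_sU_s^\top$ is either $\mathrm{Id}$ or some $\rho^{\circ k}$, so it is at most $2Q$. By Gaussian hypercontractivity,
$$\|v\cdot U_s\|_{2D}\le(2D)^{\deg(s)/2}(2v^\top Qv)^{1/2}.$$
The degrees sum to $O(q)$. Rescaling all the $U_s$ to be tame therefore costs a factor $\Lambda^q$. ∎

## Appendix C. Proof of the Low-Degree Lower Bound

**Lemma 8 (residual covariance).** *For $n$ training inputs and $n$ test inputs, all independent and uniform, $\mathbb E\|R\|_F^2\le Cn$.*

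*Proof.* The diagonal entries of $R$ are at most $v:=\mathbb EY_1^2\le C$. Consider two test points together with the training points. Let $P$ be the inverse covariance matrix of these $n+2$ labels, with the test points listed first.

The corresponding $2\times2$ block of $R$ is the inverse of the leading block of $P$. Its determinant is at most $v^2$, so $|R_{12}|\le v^2|P_{12}|$. Since $\|P\|_{\rm op}\le\tau^{-2}$, exchangeability gives
$$\mathbb EP_{12}^2\le\frac{\mathbb E\|P\|_F^2}{(n+2)(n+1)}\le\frac1{\tau^4(n+1)}.$$
Summing over the entries of $R$ proves the claim. ∎

**Proof of Theorem 3.** We have $\mathcal L_1\le C$. The claim is therefore trivial, for a large enough constant, unless $m\ge\Lambda\sqrt n$ and $d$ is large. For small $c$, we then also have $d\ge\Lambda$.

Draw $n$ test inputs and average the error over them. The standard spherical cap bound shows that the inner product condition of Theorem 2 fails with probability at most $4n^2e^{-d^{1/3}/2}$. When it fails, the improvement over linear prediction is at most $C$.

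When it holds, Theorems 1 and 2 bound the improvement by $\Lambda(n/m^2)\|R\|_F/\sqrt n$. Predicting a noisy test label in place of $f$ adds $\tau^2$ to both errors and does not change their difference. Taking expectations and applying Lemma 8 completes the proof. ∎

## Appendix D. Proofs of the Thresholds

We prove Theorem 4. Let $j=\lfloor\gamma\rfloor$. Norms of functions are taken in $L^2(\mathbb S^{d-1})$.

### D.1 Linear and low-degree prediction

The limit of $\mathcal L_1$ is the polynomial barrier of Ghorbani et al. (2021). We include a short proof for our setting.

Let $\Pi$ be the projection onto polynomials of degree at most $j$. Its kernel satisfies $\Pi(x,x)=O(d^j)$. Given $t$ noisy samples of a random function $F$, the *projection estimator* $t^{-1}\sum_iY_i\Pi(X_i,\cdot)$ has error at most
$$\mathbb E\|F-\Pi F\|^2+\frac{Cd^j}t\big(\mathbb E\|F\|^2+\tau^2\big).\tag{9}$$
The kernel $(x\cdot x')^k$ is positive semidefinite, has trace one, and has range within the polynomials of degree at most $k$. So if $F$ has covariance $\sum_ka_k(x\cdot x')^k$ with $a_k\ge0$, the first term in (9) is at most $\sum_{k>j}a_k$. This gives $\limsup\mathcal L_1\le\mathcal L_{\rm GP}$.

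Conversely, let $K_>(r)=\sum_{k>j}c_{k,m}r^k$. After discarding positive semidefinite terms, the conditional error of $\sum_iv_iY_i$ is at least
$$K_>(1)-2\sum_iv_iK_>(X_i\cdot X)+\tau^2|v|^2\ge K_>(1)-\tau^{-2}\sum_iK_>(X_i\cdot X)^2 .$$
The last sum has mean $O(nd^{-j-1})=o(1)$. Hence $\mathcal L_1\to\mathcal L_{\rm GP}$. Part 1 now follows from Theorem 3.

### D.2 The Bayes predictor

We bound estimation error by the entropy of a quantized learning target, as in Jeon and Van Roy (2022). Take $k=j+1$, $\zeta=\zeta_{[m],k}$ and $\lambda=\lambda_{[m],k}$. We can write
$$\zeta(x)=\sum_{i=1}^mb_i\,h_k(w_i\cdot x),\tag{10}$$
where $b$ is independent of $w$ and $\sum_i\mathbb Eb_i^2=1$. By Lemma 6, the covariance of $f-\lambda\zeta$ is that of $f$ with $c_{k,m}$ replaced by $c_{k,m}-\lambda^2$. This coefficient is nonnegative by Mehler's formula.

Let $\Theta$ consist of all coordinates of $b$ and $w$, rounded to a grid of mesh $(md)^{-3}$. Each coordinate has bounded second moment, so the entropy satisfies $\mathbb H(\Theta)=O(md\log d)=o(n)$. The function $\tilde\zeta$ computed from $\Theta$ through (10) satisfies $\mathbb E\|\tilde\zeta-\zeta\|^2\to0$.

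A learner who knows $\Theta$ can subtract $\lambda\tilde\zeta$ from the labels, apply the projection estimator, and add $\lambda\tilde\zeta$ back. By (9), with $t\ge n/2$ samples its error is at most $\mathcal L_{\rm GP}-\lambda_k^2+o(1)$.

Let $\mathcal H_t$ contain the first $t$ samples and $X_{t+1}$. The chain rule gives $\sum_t\mathbb I(Y_{t+1};\Theta\mid\mathcal H_t)\le\mathbb H(\Theta)$. So for some $t\in[n/2,n]$, this mutual information is at most $\iota:=2\mathbb H(\Theta)/n=o(1)$. Clipping $Y_{t+1}$ at level $M$ and applying Pinsker's inequality gives
$$\big\|\mathbb E[Y_{t+1}\mid\Theta,\mathcal H_t]-\mathbb E[Y_{t+1}\mid\mathcal H_t]\big\|_2\le M\sqrt{2\iota}+\frac{2\|Y_{t+1}\|_4^2}M .$$
With $M=\iota^{-1/4}$, this tends to zero.

The square of the left side is exactly the error saved by knowing $\Theta$. The Bayes error is nonincreasing in the sample size, so $\mathcal L_*\le\mathcal L_{\rm GP}-\lambda_k^2+o(1)$. This proves part 2.

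### D.3 A spectral predictor

We use a square unfolding, as in Richard and Montanari (2014). Split the coordinates into two halves. Let $A$ and $B$ range over the $s$-element subsets of the respective halves, and write $x^A=\prod_{i\in A}x_i$. The functions
$$e_{AB}(x)=x^Ax^B/\omega,\qquad\omega^2=\mathbb E(X^AX^B)^2=(1+o(1))d^{-2s},$$
are orthonormal spherical harmonics of degree $2s>j$.

Let $M_{AB}=\langle f,e_{AB}\rangle$ and $\hat M=n^{-1}\sum_iY_i\,e(X_i)$. Let $\tilde M$ be a best rank-$m$ approximation of $\hat M$. Our predictor adds $\sum_{A,B}\tilde M_{AB}e_{AB}$ to the projection estimator. It runs in polynomial time. By orthogonality, its error is at most
$$\mathcal L_{\rm GP}-\mathbb E\|M\|_F^2+\mathbb E\|\tilde M-M\|_F^2+o(1).\tag{11}$$

Take $k=2s$ in (10), and let $M^0$ be the coefficient matrix of $\lambda\zeta$. Only the leading term of $h_{2s}$ contributes, so
$$M^0_{AB}=\lambda\sqrt{(2s)!}\;\omega\sum_ib_iw_i^Aw_i^B .$$
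This matrix has rank at most $m$, and $\mathbb E\|M^0\|_F^2\to\lambda_{2s}^2\binom{2s}s4^{-s}$. Lemma 6 gives $\mathbb E\langle M,M^0\rangle=\mathbb E\|M^0\|_F^2$. Therefore
$$\mathbb E\|M-M^0\|_F^2=\mathbb E\|M\|_F^2-\mathbb E\|M^0\|_F^2.\tag{12}$$
Expand the inequality $\|\tilde M-\hat M\|_F^2\le\|M^0-\hat M\|_F^2$. Since $\tilde M-M^0$ has rank at most $2m$, we get
$$\|\tilde M-M\|_F\le\|M^0-M\|_F+2\sqrt{2m}\,\|\hat M-M\|_{\rm op}.\tag{13}$$

It remains to bound the last term. For independent centered matrices $S_i$ with dimensions polynomial in $d$, Tropp (2016) proves that
$$\mathbb E\Big\|\sum_iS_i\Big\|_{\rm op}^2\le C\log d\,\max\Big\{\Big\|\sum_i\mathbb ES_iS_i^\top\Big\|_{\rm op},\Big\|\sum_i\mathbb ES_i^\top S_i\Big\|_{\rm op}\Big\}+C\log^2d\ \mathbb E\max_i\|S_i\|_{\rm op}^2 .$$

Apply this conditionally on $f$. We have $e(x)=u(x)u'(x)^\top/\omega$ with $|u|,|u'|\le1$. Hypercontractivity on the sphere gives $\|v\cdot u(X)\|_4^2\le Cd^{-s}|v|^2$, and likewise for $u'$. By Cauchy–Schwarz, the variance term has mean $O(d^s/n)$. By Lemma 6, $\mathbb E\max_iY_i^2=n^{o(1)}$. Since $\gamma>\alpha+s$,
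$$m\,\mathbb E\|\hat M-M\|_{\rm op}^2\le d^{\alpha+s-\gamma+o(1)}+d^{\alpha+2s-2\gamma+o(1)}\to0 .$$
Combining this with (11)–(13), the error is at most $\mathcal L_{\rm GP}-\lambda_{2s}^2\binom{2s}s4^{-s}+o(1)$. This proves part 3. ∎
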